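\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Partial Relay Cooperation with Two Contention Groups:\\ The Stability Region Under Causal Control, up to Its Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to its boundary, the stability region of partial relay cooperation for any number of sources and relays that form two contention groups. In each slot, every backlogged group puts forward one node, which transmits with a fixed probability in $(0,1)$. A central controller selects these nodes and decides which overheard packets are accepted. The channel is memoryless and may allow multi-packet reception, and every node has a route to the destination. Arrivals are i.i.d.\ with finite variance, and slots without arrivals have positive probability. The region is a union of three sets, each tested by linear inequalities. One controller stabilizes all of it without knowing the arrival rates, and no causal controller stabilizes a point outside its closure. The controller uses dummy packets in general. It needs none if the members of a group transmit and interfere alike and interference never helps. Two of the three sets come from dominant systems. The third is reached by making the backlog oscillate between the groups, and it can raise the stable throughput of a four-node collision network by an arbitrarily large factor. For the source--relay pair of Pappas et al., we deduce that no history-dependent flow controller extends their region beyond its closure.
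\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless node often decodes a packet that its intended receiver has missed. In network-level cooperation, such a node stores the packet and delivers it later \cite{Sadek,Rong}. When traffic is bursty, the value of this help is measured by the stability region, the set of arrival rates that the queues can sustain.

Under random access the help has a price, since a relay that holds more packets causes more collisions. Pappas, Jeon, Yuan, Traganitis and Ephremides \cite{PJYTE} therefore let the relay accept each overheard packet with a fixed probability $p_a$. For one source, one relay, Bernoulli arrivals and a collision channel with erasures, they found the stability region for every $p_a$ and the union of these regions. The best $p_a$ can depend on the arrival rates. Acceptance rules that react to the queues were not considered, and multi-packet reception and larger topologies were left open.

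The obstacle in these problems is that a node interferes only while it is backlogged. For two ALOHA users the region is classical \cite{TM,RaoEph}, and it is also known with multi-packet reception \cite{Naware}. The method of Rao and Ephremides \cite{RaoEph} obtains it from two dominant systems, in each of which one user never falls silent. With three or more independent contenders, the known exact conditions involve stationary probabilities of subsystems \cite{Szp}.

Work on relays has largely followed the same route. Multi-packet reception with saturated sources is treated in \cite{PET} for one relay and in \cite{DP1} for two. Exact regions for two queues are given in \cite{DP2} for queue-aware transmission probabilities, and in \cite{DP3} for packets moved by random signals. Inner and outer bounds for two bursty sources and a relay appear in \cite{PKET}. These papers analyze prescribed protocols. Control of servers whose rates depend on which other servers are active is studied in \cite{BHP} for single-hop cellular traffic. If a controller may silence any node, the network capacity region is convex and well understood \cite{TE}. Our controller cannot silence a backlogged group, and the region need not be convex.

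\subsection{Contributions}

We replace the two nodes of \cite{PJYTE} by two groups of nodes, of any sizes. Access is coordinated inside each group and random between the groups. This describes two clusters of terminals, or two radios that keep one queue per flow. Under the assumptions of Section~\ref{sec:model}, we obtain the following.
\begin{enumerate}
\item We find the stability region over all causal controllers, up to its boundary, for every memoryless channel and every relaying pattern. A single controller attains it without knowing the arrival rates. It uses dummy packets, which can be removed in the \emph{regular} networks of Definition~\ref{def:regular}.
\item If one group is a single node, two dominant systems give the whole region. In a regular two-node network, fixed acceptance probabilities attain it. This extends the region of \cite{PJYTE} to multi-packet reception, two-way relaying and batch arrivals, and shows that it is optimal up to its boundary.
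\item With two nodes in each group, the dominant systems can underestimate the stable throughput by an arbitrarily large factor, even on the collision channel.
\end{enumerate}
Networks with three independent contenders, such as the one in \cite{PKET}, are not covered.

Several ideas come from multiclass queueing networks. Bertsimas, Gamarnik and Tsitsiklis \cite{BGT} cut two-station fluid trajectories into phases and obtained a linear program whose dual gives a piecewise linear Lyapunov function; see also \cite{DVV,DownMeyn}. They ask whether all work-conserving policies are stable when service rates are constant. We adapt their decomposition to decide whether some policy is stable when the stations interfere and routing is controlled. Following a fluid path between review times is an idea used in \cite{Maglaras}. Our four-node example has the topology of \cite{KS,RS}, where oscillation causes instability. Here the same oscillation avoids collisions.

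\subsection{Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states three theorems, which are proved in Sections~\ref{sec:proof1}--\ref{sec:proof3}. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} lists open questions.

\section{System Model}\label{sec:model}

Time is slotted. A finite set $\cN$ of nodes is split into nonempty groups $\cN_1$ and $\cN_2$, and $\bar g=3-g$ denotes the group other than $g$. Every node has an infinite queue. We write $D$ for the destination; nothing changes if different queues have different destinations. Vector inequalities, including strict ones, hold in every coordinate. The $\ell_1$ norm is $|\cdot|$, and $\one$ is the all-ones vector.

The external arrival vectors $A(t)\in\mathbb{Z}_+^{\cN}$ are i.i.d.\ with mean $\lambda$, finite second moments and $\Pr(A(t)=0)>0$. They join the queues at the end of the slot. Their coordinates may be dependent, and a pure relay has $\lambda_i=0$.

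In each slot, every group that holds a packet has exactly one \emph{contender}, chosen among its backlogged nodes. Each node $i$ tosses an independent coin with success probability $q_i\in(0,1)$, and a contender transmits one packet if its coin succeeds. The channel then draws, for each transmitted packet, the set of receivers that decode it, among $D$ and the other nodes. The joint law of these sets depends only on the set of transmitters and is otherwise arbitrary. Coins and channel randomness are independent of the past and of the arrivals.

A packet decoded by $D$ leaves. Any other transmitted packet either stays where it is or is handed over to one node that decoded it. Feedback is immediate and reliable. We assume that every node has a route to $D$ along links that succeed with positive probability when used alone.

A \emph{controller} selects the contenders and, after seeing the outcome of the transmissions, the handovers. It may randomize and use the entire past. It may also insert dummy packets between slots, which are then queued, forwarded and counted like other packets.

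\begin{definition}\label{def:regular}
The network is \emph{regular} if $q_i$ is constant on each group and the channel can be generated as follows. In each slot, an independent copy of a random family of sets $\Gamma_i'\subseteq\Gamma_i$, $i\in\cN$, is drawn. A packet sent by $i$ is decoded by $\Gamma_i$ if it is sent alone, and by $\Gamma_i'$ otherwise.
\end{definition}

The collision channel with erasures has $\Gamma_i'=\emptyset$, so the network of \cite{PJYTE} is regular. Threshold decoding of the signal-to-interference-plus-noise ratio under i.i.d.\ fading also gives a regular network when each group is one radio with a fixed power and transmission probability.

An \emph{action} consists of the contenders together with a rule that maps the outcome of the transmissions to handovers. There are finitely many actions, and every controller can be viewed as choosing one at the start of each slot. An action has \emph{type $0$} if both groups contend and \emph{type $g$} if only group $g$ does.

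Let $Q(t)$ be the vector of queue lengths when slot $t$ begins, and let $S_i(t)$ be the number of packets that leave node $i$ in that slot minus the number handed to it. Then
\begin{equation}\label{eq:dyn}
Q(t+1)\ge Q(t)+A(t)-S(t),
\end{equation}
with equality if no dummy packet is inserted. Let $s_a$ be the mean of $S(t)$ under action $a$. Its coordinates are at most $1$, and at most $0$ at nodes that do not contend. Define the polytopes
\[
\cS_0=\operatorname{conv}\{s_a: a\text{ has type }0\},\qquad
\cS_g=\operatorname{conv}\{s_a: a\text{ has type $0$ or $g$}\},\quad g=1,2.
\]

The routes to $D$ guarantee a vector
\begin{equation}\label{eq:splus}
s^+\in\cS_0\quad\text{with}\quad s^+>0.
\end{equation}
Indeed, for a link $i\to j$ on a route, take a type-$0$ action in which $i$ contends and no handover is made except along this link. Since $i$ may transmit alone, the mean of this action is at least a positive multiple of $e_i-e_j$, where $e_i$ is a unit vector and $e_D=0$. Rescaling, summing along all routes and normalizing gives \eqref{eq:splus}.

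\subsection{Stability Criterion}

\begin{definition}
A controller \emph{stabilizes} the network if, from every initial state, $Q(t)$ converges in distribution to a finite random vector.
\end{definition}

Every queue is then stable in the sense of \cite{PJYTE}. We use the following standard fact \cite[Ch.~VI]{Asmussen}: a discrete-time regenerative process converges in distribution if its first regeneration time is almost surely finite and its cycle length is aperiodic with finite mean.

\section{Main Results}\label{sec:main}

Let $F_g=\{z\ge0: z_i=0\text{ for }i\in\cN_{\bar g}\}$ be the set of backlogs held entirely by group $g$. For $k=0,1,2$, let
\[
\cC_k(\lambda)=\{\tau(\lambda-s):\tau\ge0,\ s\in\cS_k\},
\]
which is a finitely generated convex cone. For $g=1,2$, put
\begin{equation}\label{eq:Rg}
\cR_g=\{\lambda\ge0:\lambda<s\text{ for some }s\in\cS_g\}.
\end{equation}
Let $\cR_3$ be the set of $\lambda\ge0$ for which there are $x_g,y_g\in F_g$, $v_g\in\cC_g(\lambda)$ and $v_g'\in\cC_0(\lambda)$, $g=1,2$, such that
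\begin{equation}\label{eq:cycle}
x_1+v_1<y_1,\qquad y_1+v_1'<x_2,\qquad x_2+v_2<y_2,\qquad y_2+v_2'<x_1.
\end{equation}
For a given $\lambda$, membership in each of these sets is the feasibility of a finite system of linear inequalities. The first theorem identifies their union
\[
\cR=\cR_1\cup\cR_2\cup\cR_3
\]
as the stability region, up to its boundary.

\begin{theorem}\label{thm:main}
For every network of Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(a)] There is a controller, independent of the arrival law, that stabilizes the network whenever $\lambda\in\cR$.
\item[(b)] If the network is regular, there is such a controller that inserts no dummy packets.
\item[(c)] If $\lambda$ is outside the closure of $\cR$, then for every controller and every initial state,
\begin{equation}\label{eq:growth}
\Pr\Big(\liminf_{t\to\infty}|Q(t)|/t>0\Big)>0.
\end{equation}
\end{enumerate}
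\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

\begin{remark}
In the dominant system where group $g$ always contends, the available mean service vectors form $\cS_g$. Thus $\cR_1$ and $\cR_2$ are the regions associated with the method of \cite{RaoEph}. The inequalities \eqref{eq:cycle} describe a cycle instead. Group~1 works while group~2 is kept almost empty, the backlog moves to group~2, and the roles are exchanged. Each full turn reduces the backlog.
\end{remark}

The second theorem gives cases in which the cycle is not needed. Suppose first that $\cN_1=\{1\}$ and $\cN_2=\{2\}$. In a slot where only node $i$ is backlogged, let $c_i$ be the probability that it delivers a packet to $D$, and $b_i$ the probability that it sends a packet decoded only by the other node. Let $c_i'$ and $b_i'$ be the same probabilities when both nodes are backlogged. For $p=(p_1,p_2)\in[0,1]^2$, set
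\begin{gather*}
s^1(p)=(c_1+p_1b_1,\,-p_1b_1),\qquad s^2(p)=(-p_2b_2,\,c_2+p_2b_2),\\
s^0(p)=(c_1'+p_1b_1'-p_2b_2',\ c_2'+p_2b_2'-p_1b_1').
\end{gather*}
Let $\cR(p)$ be the set of $\lambda\ge0$ such that $\lambda<s$ for some $s$ on the broken line through $s^1(p)$, $s^0(p)$ and $s^2(p)$, in this order.

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(a)] If one group is a single node, then $\cR=\cR_1\cup\cR_2$.
\item[(b)] In a regular two-node network, $\cR=\bigcup_{p\in[0,1]^2}\cR(p)$. If $\lambda\in\cR(p)$, the network is stabilized, without dummy packets, by accepting each overheard and undelivered packet of node $i$ independently with probability $p_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}\label{rem:source}
In the notation of \cite{PJYTE}, the network studied there has $c_1=q_1p_{13}$, $b_1=q_1(1-p_{13})p_{12}$, $c_2=q_2p_{23}$ and $b_2=0$. Also $(c_1',b_1')=(1-q_2)(c_1,b_1)$ and $(c_2',b_2')=(1-q_1)(c_2,b_2)$. With $p_1=p_a$, the two segments of the broken line lie on the lines given by the first inequality of each subregion in \cite[Theorem~III.1]{PJYTE}, and $\cR(p)$ is the region of that theorem. Hence $\cR$ is the union over $p_a$ studied in \cite[Theorem~III.2]{PJYTE}. By Theorem~\ref{thm:main}, one flow controller attains all of it, and none goes beyond its closure.
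\end{remark}

The last theorem shows that part (a) fails once both groups have two nodes. Let $\cN_1=\{1,2\}$ and $\cN_2=\{3,4\}$ share a collision channel, with $q_i=q$ for all $i$. Nodes $1$ and $3$ are sources, and $\lambda=(\ell,0,\ell,0)$. Without a collision, a packet of node~$1$ is decoded by relay~$4$ alone, and a packet of node~$3$ by relay~$2$ alone. Without a collision, a packet of a relay is decoded by $D$ with probability $r$, and by nobody else.

\begin{theorem}\label{thm:gap}
In this network, let $1/2<q<1$ and $0<r<1$, and put
\[
\ell_0=\frac{q(1-q)r}{1+r},\qquad \ell^*=\frac{q(1-q)r}{2(1-q+qr)}.
\]
Then $\lambda\in\cR_1\cup\cR_2$ if and only if $\ell<\ell_0$. The network can be stabilized without dummy packets if $\ell<\ell^*$, and cannot be stabilized if $\ell>\ell^*$. The ratio $\ell^*/\ell_0$ exceeds $1$, and it tends to infinity as $q\to1$ and $r\to0$.
\end{theorem}
\begin{proof}
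See Section~\ref{sec:proof3}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We first construct a deterministic path that halves a large backlog and show that the queues can follow it. Repeating such paths proves (a), and a coupling proves (b). Part (c) follows from linear programming duality and a supermartingale.

\subsection{A path that halves the backlog}

Fix a rate vector $\mu\ge0$. A \emph{leg} from $z\ge0$ to $z'\ge0$ consists of a duration $\tau\ge0$ and a service vector $s$ with
\[
z+\tau(\mu-s)<z',
\]
of one of two kinds. A \emph{crossing} has $s\in\cS_0$. A \emph{slide} has $s\in\cS_g$ and $z,z'\in F_g$ for some $g\in\{1,2\}$. Multiplying $z$, $z'$ and $\tau$ by a positive constant gives another leg. A \emph{plan} is a finite chain of legs from $\one$ to a point of norm at most $1/2$.

\begin{lemma}\label{lem:plan}
Every $\mu\in\cR$ satisfies $\mu<\one$ and has a plan.
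\end{lemma}
\begin{proof}
The vector $\mu$ is strictly below a convex combination of the $s_a$. This follows from \eqref{eq:Rg}, or by adding the inequalities \eqref{eq:cycle}. Hence $\mu<\one$.

Suppose $\mu<s\in\cS_1$. Write $s=\theta s'+(1-\theta)s''$, where $s'\in\cS_0$ and $s''$ is a mixture of type-$1$ means. On $\cN_2$ we have $s''\le0$, so $\theta s'>\mu\ge0$ and therefore $s'>\mu$ there. A long crossing with $s'$ leads from $\one$ to a point of $F_1$. A long slide with $s$ then leads to $0$. The case $\mu\in\cR_2$ is symmetric.

Suppose $\mu\in\cR_3$. Increase all $\cN_1$-coordinates of $x_1$ slightly, obtaining $x\in F_1$ with $x+v_1<y_1$. Then $x_1\le\rho x$ for some $\rho\in(0,1)$, so \eqref{eq:cycle} gives four legs from $x$ to $\rho x$. The last inequality in \eqref{eq:cycle} forces $v_2'<0$ on $\cN_2$. Since $x>0$ on $\cN_1$, a crossing in the direction $v_2'$ leads from $\one$ to $Kx$ for some large $K$. Rescaled copies of the four legs then lead to $\rho^jKx$ for every $j$.
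\end{proof}

\subsection{Following one leg}

The rules below may select a contender whose queue is empty. We then \emph{pad} that queue with one dummy packet. In this subsection and the next, $Q(t)$ is read just before padding.

\begin{lemma}\label{lem:track}
Fix $0\le\mu\le\one$ and a leg for $\mu$ from $z$ to $z'$ of duration $\tau$. For every estimate $\hat\lambda$ with $0\le\hat\lambda\le\mu$ there is a control rule, not depending on the arrival law, such that for all $n\ge1$ and all $Q(0)$, with $T=\lfloor n\tau\rfloor$,
\begin{equation}\label{eq:track}
\E\,|(Q(T)-nz')^+|\le C\Big(|(Q(0)-nz)^+|+\sqrt n+n|\lambda-\hat\lambda|\Big).
\end{equation}
The constant $C$ does not depend on $n$, $Q(0)$ or $\hat\lambda$.
\end{lemma}
\begin{proof}
The value of $C$ may change from line to line. For a crossing, put $\tilde\mu=\mu$. For a slide we may assume $g=1$. Then $s>\mu$ on $\cN_2$, and we put $\tilde\mu=\mu$ on $\cN_1$ and $\tilde\mu=s$ on $\cN_2$. In both cases $v=\tilde\mu-s$ satisfies $z+\tau v\le z'$, and hence $\tau v^+\le z'$.

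At the end of every slot, add a dummy packet to each queue $i$ independently with probability $\tilde\mu_i-\hat\lambda_i\in[0,1]$. Let $\xi(t)$ be the sum of these dummy arrivals and $A(t)-S(t)$, and let $X(t)=\sum_{t'<t}\xi(t')$. Since $Q_i(t+1)\le\max\{Q_i(t),1\}+\xi_i(t)$, induction gives
\[
Q_i(T)\le\max\Big\{Q_i(0)+X_i(T),\ 1+\max_{t\le T}\big(X_i(T)-X_i(t)\big)\Big\}.
\]
With $\Delta=\max_{t\le T}|X(t)-tv|$, it follows that
\[
|(Q(T)-nz')^+|\le|(Q(0)-nz)^+|+C(1+\Delta).
\]
It remains to choose the actions so that $\E\Delta$ is bounded by the right side of \eqref{eq:track}.

Write $s=\sum_a\nu(a)s_a$, where $\nu$ is a probability law on the actions of type $0$ for a crossing, and of types $0$ and $1$ for a slide. If $\nu$ uses only type $0$, draw the actions independently from $\nu$. Then $X(t)-tv-t(\lambda-\hat\lambda)$ is a martingale whose increments have bounded second moments. Doob's inequality gives $\E\Delta\le C(\sqrt n+n|\lambda-\hat\lambda|)$.

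Otherwise the leg is a slide, and its type-$1$ actions are available only when group~2 is empty. Label each action by its contender $j\in\cN_2$, or by $j=\emptyset$ if it has type $1$. Let $\nu_j$ be the probability of label $j$. We have $\nu_\emptyset>0$ by assumption, and $\nu_j>0$ for $j\in\cN_2$ because $s_j>0$. Let $d_j$ be the mean of $\tilde\mu-s_a$ under $\nu$ conditioned on label $j$. Then $\sum_j\nu_jd_j=v$.

The rule is as follows. Let $j$ be the first backlogged node of group~2, or $\emptyset$ if there is none, and draw the action from $\nu$ conditioned on label $j$. If $T_j(t)$ counts the uses of label $j$ before slot $t$, then
\begin{equation}\label{eq:X}
X(t)=\sum_jT_j(t)d_j+M(t),
\end{equation}
where $M(t)-t(\lambda-\hat\lambda)$ is a martingale. As above, $M^*=\max_{t\le T}|M(t)|$ has mean at most $C(\sqrt n+n|\lambda-\hat\lambda|)$.

We first show that group~2 stays almost empty. Denote restriction to $\cN_2$ by the superscript $(2)$, and let $G$ be the square matrix with columns $d_j^{(2)}$, $j\in\cN_2$. Its off-diagonal entries are nonnegative. Since $v^{(2)}=0$ and $d_\emptyset^{(2)}\ge\tilde\mu^{(2)}>0$,
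\[
G\,(\nu_j)_{j\in\cN_2}=-\nu_\emptyset d_\emptyset^{(2)}<0.
\]
For small $\varepsilon>0$, the matrix $I+\varepsilon G$ is thus nonnegative and strictly decreases a positive vector. Its spectral radius is less than $1$, so $G$ is invertible and $-G^{-1}=\varepsilon\sum_{k\ge0}(I+\varepsilon G)^k\ge\varepsilon I$ entrywise. Hence $h^{\mathsf T}=-\one^{\mathsf T}G^{-1}$ is positive, and $h\cdot d_j^{(2)}=-1$ for all $j\in\cN_2$.

Group~2 is never padded, so $Q^{(2)}(t)=Q^{(2)}(0)+X^{(2)}(t)$. If $t_0<t$ is the last slot before $t$ in which group~2 was empty, \eqref{eq:X} gives
\[
h\cdot Q^{(2)}(t)\le h\cdot d_\emptyset^{(2)}+h\cdot\big(M^{(2)}(t)-M^{(2)}(t_0)\big).
\]
If there is no such slot, the bound is $h\cdot(Q^{(2)}(0)+M^{(2)}(t))$. Thus $|Q^{(2)}(t)|\le CY$ for all $t\le T$, where $Y=1+M^*+|Q^{(2)}(0)|$.

This forces the labels to occur with the intended frequencies. Put $\phi_j=T_j(t)-\nu_jt$. By \eqref{eq:X} and $v^{(2)}=0$,
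\[
\sum_j\phi_j=0,\qquad\Big|\sum_j\phi_jd_j^{(2)}\Big|\le CY.
\]
The linear map $\phi\mapsto(\sum_j\phi_j,\sum_j\phi_jd_j^{(2)})$ is injective. Indeed, on its kernel, multiplication by $h$ gives $\phi_\emptyset(1+h\cdot d_\emptyset^{(2)})=0$. So $\phi_\emptyset=0$, and the other coordinates vanish because $G$ is invertible. Therefore $|\phi|\le CY$, and \eqref{eq:X} gives $\Delta\le CY$. Finally, $|Q^{(2)}(0)|\le|(Q(0)-nz)^+|$ because $z\in F_1$.
\end{proof}

\subsection{The controller}

List the rational points of $\cR$ as $\mu^1,\mu^2,\ldots$, and fix a plan for each $\mu^k$, of total duration $\tau^k$. The controller works in frames. A frame that starts with $|Q|=n$ has three steps.
\begin{enumerate}
\item For $\lceil\sqrt{n+1}\rceil$ slots, choose uniformly among the available actions and insert no dummy packets. Let $\hat\lambda$ be the average arrival vector over these slots.
\item With probability $1/(n+1)$, end the frame.
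\item Otherwise find the least $k\le n$ with $\hat\lambda\le\mu^k$ and $\tau^k\le n^{1/4}$. If it exists, run the legs of its plan in order at scale $n$, using Lemma~\ref{lem:track}. End the frame.
\end{enumerate}
The states at the starts of frames form a Markov chain.

Let $\lambda\in\cR$. The inequalities defining $\cR$ are strict, so $\lambda<\mu^{k^*}$ for some $k^*$. Let $\mathcal G$ be the event that $\hat\lambda\le\mu^{k^*}$ and step 3 is reached. Since the arrivals have finite variance,
\[
\Pr(\mathcal G^c)=O(n^{-1/2}),\qquad\E|\lambda-\hat\lambda|=O(n^{-1/4}).
\]
After step 1 we also have $\E|(Q-n\one)^+|=O(\sqrt n)$.

For large $n$, the controller uses one of the first $k^*$ plans on $\mathcal G$. Applying \eqref{eq:track} to each of its legs shows that the state $Q_{\rm end}$ at the end of the frame satisfies
\[
\E\big[|Q_{\rm end}|;\mathcal G\big]\le n/2+O(n^{3/4}).
\]
On $\mathcal G^c$, step 3 lasts at most $n^{5/4}$ slots, and each slot adds at most $|\lambda|+|\cN|+2$ packets in conditional mean. Hence
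\[
\E\big[|Q_{\rm end}|;\mathcal G^c\big]\le O(n^{5/4})\Pr(\mathcal G^c)+O(\sqrt n)=O(n^{3/4}).
\]
The same split shows that the mean frame length is $O(n)$. So there are $n_0$ and $K$ such that, for $n>n_0$, we have $\E|Q_{\rm end}|\le3n/4$ and the mean frame length is at most $Kn$.

Consequently, $4K|Q|$ plus the elapsed time, observed at frame starts, is a supermartingale until the chain enters the finite set $H=\{Q:|Q|\le n_0\}$. The mean entrance time from $Q$ is at most $4K|Q|$. A frame starting in $H$ has bounded length and bounded mean final backlog. Thus the mean time between visits to $H$ is bounded.

The chain can reach $0$ from every state. Indeed, with positive probability no packet arrives, every frame ends at step 2, and the packets move one at a time along shortest routes to $D$, until none is left. Since $H$ is finite, the time until the next frame that starts empty has finite mean from every state. Such frame starts are regeneration times, whether the queues are read before or after padding. A frame that starts empty lasts one slot and ends empty with probability $\Pr(A(t)=0)>0$. The cycle length is therefore aperiodic, which proves (a).

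\subsection{Removing the dummy packets}

Let the network be regular. Each group has at most one contender, so we may use one coin per group. The new controller simulates a virtual network $\tilde Q$ run by the controller above. The two networks share the initial state, the arrivals $A(t)$, the coins and the sets $\Gamma_i,\Gamma_i'$. Whatever the real transmissions do not reveal about the coins and sets is sampled from its conditional law given what they do reveal. The virtual network then has the correct law, and the simulation is causal.

We maintain $Q\le\tilde Q$. If a real group is nonempty, its virtual copy has a contender $i$. The real contender is $i$ if $Q_i>0$, and the first backlogged node of the group otherwise. A group thus transmits in the real network only if it transmits in the virtual one.

Suppose that a virtual packet moves from $i$ to $j\in\cN\cup\{D\}$ and that $Q_i>0$. Then $i$ also transmits in the real network. It meets interference there only if it does so in the virtual network, so $j$ decodes the real packet. Hand this packet to $j$ unless $D$ has decoded it, and make no other handovers.

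Every virtual departure from $i$ is now matched by a real one unless $Q_i=0$, and every real handover to $j$ is matched by a virtual one. Hence $Q\le\tilde Q$ is preserved. At each regeneration time of the virtual network both networks are empty, so the pair regenerates. This proves (b).

\subsection{The converse}

For $k=0,1,2$, let
\[
W_k=\{w\ge0: w\cdot(\lambda-s)>0\text{ for all }s\in\cS_k\}.
\]
These sets are relatively open in the nonnegative orthant, and $W_1,W_2\subseteq W_0$. By \eqref{eq:splus}, $w\cdot\lambda>0$ for every $w\in W_0$. We use two kinds of certificate of instability.
\begin{enumerate}
\item[(A)] For $g=1,2$, there are $u_g\in W_g$ and $w_g\in W_0$ such that $w_{\bar g}\le u_g\le w_g$ on $\cN_g$.
\item[(B)] For some $g$, there are $u_g\in W_g$ and $w_g\in W_0$ such that $u_g\le w_g$ on $\cN_g$ and $w_g=0$ on $\cN_{\bar g}$.
\end{enumerate}

\begin{lemma}\label{lem:dual}
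If $\lambda$ is outside the closure of $\cR$, then (A) or (B) holds.
\end{lemma}
\begin{proof}
We use Ville's theorem of the alternative: for a real matrix $B$, either $Bx<0$ for some $x\ge0$, or $y^{\mathsf T}B\ge0$ for some nonzero $y\ge0$.

Choose $\varepsilon\in(0,1)$ with $\lambda'=(1-\varepsilon)\lambda\notin\cR$. Call $w\ge0$ \emph{$k$-valid} if $w\cdot v\ge0$ for all $v\in\cC_k(\lambda')$. A nonzero $k$-valid vector satisfies $w\cdot\lambda'\ge w\cdot s^+>0$. Hence $w\cdot\lambda>w\cdot\lambda'$, and $w\in W_k$.

Suppose that, for some $g$, no vector of $\cC_0(\lambda')$ is strictly negative on $\cN_g$. The alternative, applied to these coordinates, gives $w\in W_0$ supported on $\cN_g$. Since $\lambda'\notin\cR_g$, it also gives $u_g\in W_g$. Let $w_g$ equal $Kw+u_g$ on $\cN_g$ and $0$ elsewhere. For large $K$ we have $w_g\in W_0$, so (B) holds.

In the remaining case, every nonzero $0$-valid vector is nonzero on both groups. Apply the alternative to the system \eqref{eq:cycle} for $\lambda'$, which is infeasible. Let $u_g$ be the multiplier of $x_g+v_g-y_g<0$, and $w_g$ that of $y_g+v_g'-x_{\bar g}<0$. These four vectors are nonnegative and not all zero. The columns for $v_g$ and $v_g'$ show that $u_g$ is $g$-valid and $w_g$ is $0$-valid. The columns for $x_g$ and $y_g$ give $w_{\bar g}\le u_g\le w_g$ on $\cN_g$.

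If $u_g\ne0$, it is nonzero on $\cN_g$, so $w_g\ne0$. If $w_g\ne0$, it is nonzero on $\cN_{\bar g}$, so $u_{\bar g}\ne0$. All four vectors are therefore nonzero, and (A) holds.
\end{proof}

\begin{lemma}\label{lem:unstable}
If (A) or (B) holds, then \eqref{eq:growth} holds for every controller and every initial state.
\end{lemma}
\begin{proof}
In case (A), divide the $\cN_{\bar g}$-coordinates of each $w_g$ by $1+\eta$, with $\eta>0$ so small that $w_g$ stays in $W_0$. Then
\begin{equation}\label{eq:slack}
u_g\le w_g\ \text{ on }\cN_g,\qquad(1+\eta)w_g\le u_{\bar g}\ \text{ on }\cN_{\bar g}.
\end{equation}
In case (B), put $\eta=1$ and use only the given index $g$.

For $w\ge0$, the variable $w\cdot(A(t)-S(t))$ is integrable and bounded below. Under action $a$, as $\zeta\downarrow0$,
\[
\E\,e^{-\zeta w\cdot(A(t)-S(t))}=1-\zeta\,w\cdot(\lambda-s_a)+o(\zeta).
\]
There are finitely many actions. We can therefore fix $\zeta>0$ and $\delta\in(0,1/2)$ so that this mean is at most $1-2\delta$ for $w=u_g$ under types $0$ and $g$, and for $w=w_g$ under type $0$. Let $K\ge1$ bound it for $w=w_g$ under all actions. Put $\gamma=\delta/K$ and
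\[
\Psi_g(z)=e^{-\zeta u_g\cdot z}+\gamma e^{-\zeta w_g\cdot z}.
\]

If group $g$ is nonempty in slot $t$, then, given the history $\mathcal F_t$ up to the choice of the action,
\begin{equation}\label{eq:contract}
\E[\Psi_g(Q(t+1))\mid\mathcal F_t]\le(1-\delta)\Psi_g(Q(t)).
\end{equation}
For type $0$, both terms contract by \eqref{eq:dyn}. For type $g$, we have $Q(t)\in F_g$ and so $w_g\cdot Q(t)\ge u_g\cdot Q(t)$. The left side is then at most $(1-2\delta+\gamma K)e^{-\zeta u_g\cdot Q(t)}$, which gives \eqref{eq:contract} again.

Next we control what happens when group $g$ empties. Fix $\psi\in(0,\gamma]$ with $2\psi^\eta\le\gamma^{1+\eta}$. Suppose that $z\in F_{\bar g}$ and $\Psi_g(z)<\psi$. Then $w_g\cdot z>0$, which is impossible in case (B). In case (A) it shows that group $\bar g$ is nonempty in $z$, and \eqref{eq:slack} gives
\begin{equation}\label{eq:switch}
\Psi_{\bar g}(z)\le2e^{-\zeta u_{\bar g}\cdot z}\le2\big(\Psi_g(z)/\gamma\big)^{1+\eta}\le\Psi_g(z).
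\end{equation}

For large $L$, with positive probability all coins fail in the first $L$ slots and at least $L\lambda_i/2$ packets arrive at each node $i$. Since $u_g\cdot\lambda$ and $w_g\cdot\lambda$ are positive, we can fix $L$ so that $\Psi_g(Q(L))\le\psi/2$ on this event, whatever the controller does. Condition on the event.

Set $g_L=g$. Let $g_{t+1}=g_t$ if group $g_t$ is nonempty in slot $t$, and let $g_{t+1}$ be the other group otherwise. By \eqref{eq:contract} and \eqref{eq:switch}, the process
\[
Z_t=(1-\delta)^{-(t-L)}\Psi_{g_t}(Q(t)),\qquad t\ge L,
\]
stopped when it first reaches $[\psi,\infty)$, is a nonnegative supermartingale. By the maximal inequality, it stays below $\psi$ forever with probability at least $1/2$. In that event $e^{-\zeta u_{g_t}\cdot Q(t)}\le(1-\delta)^{t-L}$ for all $t\ge L$, so $|Q(t)|$ grows at least linearly.
\end{proof}

Lemmas~\ref{lem:dual} and~\ref{lem:unstable} give (c), and Theorem~\ref{thm:main} is proved.

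\section{Proof of Theorem \ref{thm:two}}\label{sec:proof2}

\subsection{One group is a single node}

Let $|\cN_2|=1$, and suppose that \eqref{eq:cycle} holds. The set $F_2$ is a ray, so $x_2$ and $y_2$ are comparable. If $y_2\le x_2$, the third inequality gives $v_2<0$, and $\lambda\in\cR_2$. If $x_2\le y_2$, adding the other three gives
\[
v_1+v_1'+v_2'<x_2-y_2\le0.
\]
The left side belongs to $\cC_1(\lambda)$, so $\lambda\in\cR_1$. The case $|\cN_1|=1$ is symmetric, and (a) follows.

\subsection{Fixed acceptance probabilities}

Now let there be two nodes. A point of $\cS_1$ is the mean service of a random action that has type $0$ with some probability $\theta$ and type $1$ otherwise. Direct deliveries do not depend on the handover rule. The mean number of handovers from node~1 lies in $[0,\theta b_1'+(1-\theta)b_1]$, and that from node~2 lies in $[0,\theta b_2']$. The point therefore equals $\theta s^0(p)+(1-\theta)s^1(p)$ for some $p\in[0,1]^2$. Conversely, every such vector lies in $\cS_1$. The same argument applies to $\cS_2$, so part (a) gives $\cR=\bigcup_p\cR(p)$.

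Fix $p$ and $\lambda\in\cR(p)$, and put $d^k=\lambda-s^k(p)$. Under the fixed acceptance probabilities, $Q(t)$ is a Markov chain. Its drift is $d^0$ when both queues are nonempty, and $d^i$ when only queue $i$ is. Regularity gives $c_i'\le c_i$ and $c_i'+b_i'\le c_i+b_i$. Hence $c_i'+p_ib_i'\le c_i+p_ib_i$, and so $d^i_i\le d^0_i$.

By symmetry, assume $\theta d^0+(1-\theta)d^1<0$ for some $\theta\in[0,1]$. Since $d^1_2\ge0$, we have $d_2^0<0$. Put
\[
\kappa=\frac{d_1^0-d_1^1}{d_2^1-d_2^0}\ge0.
\]
Then $d_1^0+\kappa d_2^0=d_1^1+\kappa d_2^1$. The common value is negative, as is seen by averaging with weights $\theta$ and $1-\theta$. Call it $-\delta$.

Let $V=(Q_1+\kappa Q_2)^2+KQ_2^2$. Up to an additive constant, the drift of $V$ is at most
\[
-2\delta(Q_1+\kappa Q_2)+2Kd_2^0Q_2\quad\text{if }Q_1>0,\qquad
2\big[\kappa(d_1^2+\kappa d_2^2)+Kd_2^0\big]Q_2\quad\text{if }Q_1=0.
\]
For large $K$, the drift is at most $-1$ outside a finite set. By Foster's criterion, the hitting and return times of this set have finite means.

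The convex combination $\theta s^0(p)+(1-\theta)s^1(p)$ is strictly positive. Its coordinates show that $c_i+p_ib_i>0$ for both nodes, and their sum shows that $c_1+c_2>0$. Thus every packet can reach $D$, and the empty state is accessible from every state. It also has a self-loop. The visits to it are therefore regeneration times with an aperiodic cycle length of finite mean, which proves (b).

\section{Proof of Theorem \ref{thm:gap}}\label{sec:proof3}

Call a transmission \emph{clean} if it meets no collision. A contender makes one with probability $\sigma=q(1-q)$ when both groups contend, and with probability $q$ when it contends alone. Put $\beta=qr/(1-q)$ and $\alpha=1+\beta$. Then $\beta>r$, because $q>1/2$, and
\begin{equation}\label{eq:ident}
\sigma(r+\beta)=qr=2\alpha\ell^*,\qquad\alpha(\sigma-2\ell^*)=\sigma(1-r).
\end{equation}
The ratio $\ell^*/\ell_0$ equals $(1+r)/(2(1-q+qr))$. It exceeds $1$ because $(2q-1)(1-r)>0$, and it diverges as $q\to1$ and $r\to0$.

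\subsection{The dominant systems}

Consider a mixture of actions with mean $s\in\cS_1$. Let $f_1$ and $f_3$ be the handover rates of the sources, and $f_4$ the rate of clean transmissions of relay~4. The inequality $\lambda<s$ requires $f_1>\ell$, $f_3>\ell$ and $rf_4>f_1$. Group~2 contends only together with group~1, so $f_3+f_4\le\sigma$. Hence $\ell(1+1/r)<\sigma$, that is, $\ell<\ell_0$. The same holds for $\cS_2$.

Conversely, let $\ell<f<\ell_0$. Let both groups contend, let each choose its source with probability $f/\sigma$, and accept all overheard packets. The net service is $f$ at each source and $r(\sigma-f)-f>0$ at each relay. Thus $\lambda\in\cR_1$.

\subsection{The cycle}

First take $\ell=\ell^*$. Put $\tau=\ell^*/(\sigma-2\ell^*)$ and
\[
x_1=(\tau\ell^*,\alpha\ell^*,0,0),\qquad y_1=((1+\tau)\ell^*,0,0,0).
\]
Define $x_2$ and $y_2$ by exchanging the groups. All overheard packets are accepted.

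Let relay~2 contend together with source~3 with probability $\ell^*/\sigma$, and alone otherwise. By \eqref{eq:ident}, this mixture has mean
\[
s=(0,\,qr-\beta\ell^*-\ell^*,\,\ell^*,\,0)=(0,\alpha\ell^*,\ell^*,0)\in\cS_1,
\]
so $x_1+(\lambda-s)=y_1$. The action with contenders $1$ and $4$ has mean $s'=(\sigma,0,0,-\sigma(1-r))\in\cS_0$, and \eqref{eq:ident} gives $y_1+\tau(\lambda-s')=x_2$. Together with their mirror images, these are the four relations \eqref{eq:cycle} with equality.

Now let $\ell=(1-\varepsilon)\ell^*$ with $0<\varepsilon<1$. Replace each of the four service vectors $s$ by $(1-\varepsilon)s+\varepsilon s^+$, and divide each duration by $1-\varepsilon$. Every displacement decreases by a positive multiple of $s^+$, so $\lambda\in\cR_3$. The case $\ell=0$ lies in $\cR_1$. The network is regular, and Theorem~\ref{thm:main}(b) gives stability for all $\ell<\ell^*$.

\subsection{Optimality of the cycle}

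Let $\ell>\ell^*$, and put
\[
u_1=(\alpha,1,\alpha,\alpha-r),\qquad u_2=(\alpha,\alpha-r,\alpha,1).
\]
A clean transmission of node $1$, $2$, $3$ or $4$ reduces $u_1\cdot Q$ in mean by at most $r$, $r$, $\beta$ or $r(\alpha-r)$, respectively. Moreover $r(\alpha-r)\le\beta$, because $r\le\beta$. For every $s\in\cS_1$, it follows that
\[
u_1\cdot s\le\max\{qr,\ \sigma(r+\beta)\}=2\alpha\ell^*<u_1\cdot\lambda.
\]
Thus $u_1\in W_1$, and $u_2\in W_2$ by symmetry. Since $\alpha-r\ge1$, condition (A) holds with $w_1=u_2$ and $w_2=u_1$. By Lemma~\ref{lem:unstable}, no controller stabilizes the network, and Theorem~\ref{thm:gap} is proved.

\section{Numerical Results}\label{sec:num}

We first evaluate Theorem~\ref{thm:two} at the parameters used in \cite{PJYTE}, namely $q_1=0.2$, $q_2=0.3$, $p_{13}=0.5$, $p_{12}=0.9$ and $p_{23}=0.8$. The outer boundary of $\cR$ joins the points
\[
(0,0.24),\quad(0.07,0.192),\quad(0.133,0.129),\quad(0.1666,0),
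\]
where the last value is rounded. The middle segment is the one that needs $0<p_a<1$. Its sum rate is $0.262$, and by Theorem~\ref{thm:main}(c) no controller sustains more.

Now suppose that, when both nodes transmit, $D$ still decodes the source with probability $0.25$ and the relay with probability $0.4$. The relay remains half-duplex. The points become
\[
(0,0.24),\quad(0.085,0.216),\quad(0.148,0.153),\quad(0.1744,0),
\]
and the limiting sum rate rises to $0.301$.

Table~\ref{tab:gap} evaluates Theorem~\ref{thm:gap}. The gain is largest when access is aggressive and the last hop is weak. The backlog then moves between the groups quickly compared with the time a relay needs to deliver it, so each relay works mostly without interference.

\begin{table}[h]
\caption{Throughput thresholds per source in the four-node network}
\label{tab:gap}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
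$q$ & $r$ & Dominant systems, $\ell_0$ & All controllers, $\ell^*$ & Ratio\\ \hline
0.7 & 0.3 & 0.04846 & 0.06176 & 1.27\\ \hline
0.8 & 0.1 & 0.01455 & 0.02857 & 1.96\\ \hline
0.9 & 0.01 & 0.000891 & 0.004128 & 4.63\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For two contention groups with i.i.d.\ arrivals and a memoryless channel, the stability region of partial relay cooperation consists, up to its boundary, of two dominant-system regions and one cycle region. The cycle adds nothing when one group is a single node. With two nodes in each group, it can supply almost all of the throughput.

We have not decided stability on the boundary of $\cR$. Two other questions remain open: the region of networks that are not regular when dummy packets are forbidden, and whether a controller with only local information can attain $\cR$.

\end{document}
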